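\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large A Short Proof of the Existence of Fixed Points for Pointwise
Contractive Set-Valued Maps, with an Application to Nash Equilibrium}

\bigskip\bigskip

\textbf{Abstract}
\end{center}

\noindent We give a short, self-contained proof that a compact-valued
pointwise contraction on a compact, rectifiably path-connected metric space
has a fixed point. Measuring distances by finite chains reduces the problem
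to an elementary fact about increasing functions on an interval. The same
tools cover uniform pointwise contractions on complete spaces, and yield Nash
equilibria in the associated games.

\section{Introduction}

Since Nash (1950), equilibria of strategic games have been obtained as fixed
points of set-valued maps. The usual tool, the theorem of Kakutani (1941),
requires convexity. Contraction properties offer an alternative that makes
sense in any metric space. The main result in Loch-Temzelides (2022) states
that, on a compact and rectifiably path-connected space, a compact-valued map
has a fixed point as soon as it is a \textit{pointwise} contraction. The
difficulty is that both the modulus of contraction and the neighborhood on
which it applies may vary arbitrarily from point to point.

We give a simpler proof of this result. It consists of a diagonal argument,
which produces one path, and the summation of a series of increasing real
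functions along that path. No other fixed-point theorem is invoked, and we
need neither the Baire Category Theorem, nor measure theory, nor a notion of
length for set-valued paths. The proof is in Section 3. Sections 4 and 5, on
which it does not depend, recover the companion result for complete spaces
and the application to games.

\section{Review of Main Concepts}

Nadler (1969) extended Banach's contraction principle to set-valued maps. For
single-valued maps, Hu and Kirk (1978), with a correction by Jungck (1982),
treated uniform pointwise contractions on complete, rectifiably
path-connected spaces. Ciesielski and Jasinski (2016b) removed the uniformity
when the space is compact. Compactness alone does not suffice (Ciesielski and
Jasinski, 2016a). The subject is surveyed in Ciesielski and Jasinski (2018).

The only earlier proof of the set-valued result that we know of is the one in
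Loch-Temzelides (2022), which follows Ciesielski and Jasinski (2016b). It
passes to the metric $\rho$ given by the infimum of the lengths of paths, and
shows that the map $F$ strictly decreases distances in that metric. This
takes a covering argument to bound the length of a set-valued path
$F\circ p$, reparametrization by arc length, the existence of geodesics, and
the Baire Category Theorem. A compactness theorem of Myers (1945) is then
used to minimize the displacement. The proof also uses, without
justification, that the length of $F\circ p$ bounds the $\rho$-Hausdorff
distance between its end values. For set-valued maps, this calls for a
selection theorem such as that of Belov and Chistyakov (2000).

We keep the idea of minimizing the displacement, which goes back at least to
Edelstein (1962), but we never show that $F$ decreases any metric. Instead,
we work with chain distances at all scales at once. Chains at one fixed scale
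are a standard tool for local contractions; see Edelstein (1961) and Nadler
(1969). Our two lemmas also rest on classical devices. Lemma 5 is a version
for chains of the Arzel\`{a}--Ascoli argument behind Myers' theorem. The
summation in Lemma 6 is borrowed from the usual proof of Fubini's theorem on
series of monotone functions (Riesz and Sz.-Nagy, 1955, Chapter I). Our
contribution is the reduction of the fixed-point problem to these two facts,
by means of the functions in (\ref{w}) below.

Let $(X,d)$ be a nonempty metric space, and let $K(X)$ be the family of its
nonempty compact subsets. For $A,B\in K(X)$, write
$d(x,A):=\min_{a\in A}d(x,a)$ and
\begin{equation*}
H(A,B):=\max\Big\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Big\}.
\end{equation*}
Thus, every point of $A$ lies within distance $H(A,B)$ of some point of $B$.
For $F:X\rightarrow K(X)$, let $\Fix(F):=\{x\in X:x\in F(x)\}$.

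\begin{definition}
The \textbf{length} $l(p)$ of a continuous path $p:[a,b]\rightarrow X$ is the
supremum of $\sum_{i}d(p(t_{i-1}),p(t_{i}))$ over the partitions of $[a,b]$.
The space $X$ is \textbf{rectifiably path-connected} if any two of its points
are joined by a path of finite length.
\end{definition}

\begin{definition}
A map $F:X\rightarrow K(X)$ is a \textbf{set-valued pointwise contraction} if
each $x\in X$ has a neighborhood $N(x)$ and a modulus $\beta_{x}\in[0,1)$
with $H(F(x),F(y))\leq\beta_{x}d(x,y)$ for every $y\in N(x)$. It is
\textbf{uniform} if one modulus $\beta<1$ serves for every $x$.
\end{definition}

Such a map is continuous with respect to $H$. Its graph
$\{(x,y):y\in F(x)\}$ is therefore closed: if
$(x_{j},y_{j})\rightarrow(x,y)$ and $y_{j}\in F(x_{j})$, then
$d(y,F(x))\leq d(y,y_{j})+H(F(x_{j}),F(x))\rightarrow0$.

\begin{definition}
An $r$\textbf{-chain} from $z_{0}$ to $z_{k}$ is a sequence
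$z_{0},\ldots,z_{k}$ in $X$, $k\geq0$, with $d(z_{i-1},z_{i})<r$ for each
$i$. Its length is $\sum_{i=1}^{k}d(z_{i-1},z_{i})$. For $n=1,2,\ldots$, the
\textbf{chain distance} $d_{n}(y,A)\in[0,\infty]$ is the infimum of the
lengths of the $\frac{1}{n}$-chains from $y$ to points of $A$.
\end{definition}

Clearly, $d_{n}(y,A)$ is nondecreasing in $n$, and it vanishes if $y\in A$.
By uniform continuity, a fine enough partition of a path gives a
$\frac{1}{n}$-chain. Hence,
\begin{equation}
d_{n}(y,A)\leq l(p)\quad\text{for every path $p$ from $y$ to a point of $A$.}
\label{path}
\end{equation}
A chain that ends in $A$ can be continued to $B$ by one step of size at most
$H(A,B)$. Hence,
\begin{equation}
d_{n}(y,B)\leq d_{n}(y,A)+H(A,B)\quad\text{whenever }H(A,B)<\tfrac{1}{n}.
\label{step}
\end{equation}
Inequality (\ref{step}) is our reason for preferring chains to paths, since
nearby points need not be joined by a short path.

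\section{Fixed Points of Pointwise Contractive Set-Valued Maps}

Our goal is the following result, Proposition 15 in Loch-Temzelides
(2022).\footnote{There, the values of $F$ are taken to be compact in the path
metric $\rho$. Since $d\leq\rho$, such sets are compact in $d$, so that case
is included here.}

\begin{proposition}
If $X$ is compact and rectifiably path-connected, then every set-valued
pointwise contraction $F:X\rightarrow K(X)$ has $\Fix(F)\neq\varnothing$.
\end{proposition}

The proof uses two lemmas. The first turns finer and finer chains into a
path.

\begin{lemma}
Let $X$ be compact, let $G\subseteq X\times X$ be closed, and let
$0\leq L<\infty$. Suppose that, for each $n$, some pair $(x_{n},y_{n})\in G$
is joined by a $\frac{1}{n}$-chain of length at most $L+\frac{1}{n}$. Then
there is a $1$-Lipschitz path $p:[0,L]\rightarrow X$ with $(p(0),p(L))\in G$.
\end{lemma}

\begin{proof}
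Let $x_{n}=z_{0},\ldots,z_{k}=y_{n}$ be the $n$-th chain, and let $\ell_{i}$
be the length of $z_{0},\ldots,z_{i}$. For $t\geq0$, put $p_{n}(t):=z_{i}$,
where $i$ is the least index with $\ell_{i}\geq t$, or $i=k$ if there is
none. If $s<t$ receive indices $i<j$, then $\ell_{i}\geq s$ and
$\ell_{j}<t+\frac{1}{n}$. Thus,
\begin{equation*}
d(p_{n}(s),p_{n}(t))\leq|s-t|+\tfrac{1}{n}\quad\text{for all }s,t\geq0.
\end{equation*}
By the diagonal argument, a subsequence of $\{p_{n}\}$ converges at every
rational $t\geq0$. The limit is $1$-Lipschitz, so it extends to a
$1$-Lipschitz map $p:[0,\infty)\rightarrow X$. For rational $t>L$ and large
$n$, we have $(p_{n}(0),p_{n}(t))=(x_{n},y_{n})\in G$, and so
$(p(0),p(t))\in G$. Now let $t\downarrow L$.
\end{proof}

The second lemma concerns real functions. For
$w:[0,L]\rightarrow\mathbb{R}$ and $0\leq t<L$, write
\begin{equation*}
Dw(t):=\liminf_{h\downarrow0}\frac{w(t+h)-w(t)}{h}.
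\end{equation*}

\begin{lemma}
Let $L>0$. (a) A continuous function $w$ on $[0,L]$ with $Dw>0$ on $[0,L)$ is
strictly increasing. (b) Let $w_{1},w_{2},\ldots$ be continuous on $[0,L]$,
with $w_{n}(0)=0$ and $c(t):=\inf_{n}Dw_{n}(t)>0$ for each $t\in[0,L)$. Then
$\inf_{n}w_{n}(L)>0$.
\end{lemma}

\begin{proof}
\textit{(a)} Let $a<b$. The maximum of $w$ on $[a,b]$ cannot be attained at a
point $t<b$, as this would give $Dw(t)\leq0$. Hence, $w(a)<w(b)$.

\textit{(b)} By \textit{(a)}, each $w_{n}$ is strictly increasing, so
$0\leq w_{n}\leq w_{n}(L)$. If the claim fails, we may pass to a subsequence
with $\sum_{n}w_{n}(L)<L$. The series $W:=\sum_{n}w_{n}$ then converges
uniformly, so $W$ is continuous, with $W(0)=0$ and $W(L)<L$. Since all the
terms are increasing,
\begin{equation*}
DW(t)\geq\sum_{n=1}^{N}Dw_{n}(t)\geq Nc(t)\quad\text{for every }N.
\end{equation*}
Thus, $DW=\infty$ on $[0,L)$. By \textit{(a)}, $W(t)-t$ is increasing, which
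contradicts $W(L)<L$.
\end{proof}

\begin{proof}[Proof of Proposition 4]
Let
\begin{equation*}
m_{n}:=\inf_{x\in X}d_{n}(x,F(x)).
\end{equation*}
This sequence is nondecreasing. By (\ref{path}), it is bounded by the length
of any rectifiable path from a point $x$ to a point of $F(x)$. Let $L<\infty$
be its limit. Lemma 5, with $G$ the graph of $F$, gives a $1$-Lipschitz path
$p:[0,L]\rightarrow X$ such that
\begin{equation*}
y:=p(L)\in F(p(0)).
\end{equation*}
If $L=0$, then $y\in F(y)$ and we are done. Suppose that $L>0$, and define
\begin{equation}
w_{n}(t):=t-d_{n}\big(y,F(p(t))\big),\qquad0\leq t\leq L.  \label{w}
\end{equation}
These functions are finite by (\ref{path}), and $w_{n}(0)=0$.

Fix $n$ and $t$. For all $s$ close enough to $t$, the contraction property at
$p(t)$ gives $H(F(p(s)),F(p(t)))\leq\beta_{p(t)}|s-t|<\frac{1}{n}$. Applying
(\ref{step}) in both directions, we obtain
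\begin{equation}
\big|d_{n}\big(y,F(p(s))\big)-d_{n}\big(y,F(p(t))\big)\big|
\leq\beta_{p(t)}|s-t|.  \label{slope}
\end{equation}
Hence, $w_{n}$ is continuous, and $Dw_{n}(t)\geq1-\beta_{p(t)}>0$ for $t<L$.
This bound does not depend on $n$, so Lemma 6(b) gives $\inf_{n}w_{n}(L)>0$.
However,
\begin{equation*}
w_{n}(L)=L-d_{n}(y,F(y))\leq L-m_{n}\rightarrow0,
\end{equation*}
a contradiction.
\end{proof}

\section{Fixed Points of Uniform Pointwise Contractions on Complete Spaces}

When the modulus is uniform, completeness can replace compactness. This is
Proposition 14 in Loch-Temzelides (2022). It follows from the same tools,
without the summation.

\begin{proposition}
If $X$ is complete and rectifiably path-connected, then every set-valued
uniform pointwise contraction $F:X\rightarrow K(X)$ has
$\Fix(F)\neq\varnothing$.
\end{proposition}

\begin{proof}
Let $\beta$ be the modulus and fix $\gamma\in(\beta,1)$. For $L>0$, call
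$(x,y)$ an $L$\textit{-pair} if $y\in F(x)$ and there is a $1$-Lipschitz path
$p:[0,L]\rightarrow X$ from $x$ to $y$. Any $(x_{0},x_{1})$ in the graph of
$F$ is an $L_{0}$-pair for some $L_{0}>0$. This follows from (\ref{path}) and
Lemma 5, applied in the range of a rectifiable path from $x_{0}$ to $x_{1}$.

We claim that if $(x,y)$ is an $L$-pair, with path $p$, then $(y,z)$ is a
$\gamma L$-pair for some $z$. The set $Y:=\bigcup_{t}F(p(t))$ contains $y$
and $F(y)$, and it is compact. Indeed, if $y_{j}\in F(p(t_{j}))$ and, along a
subsequence, $t_{j}\rightarrow t$, then $d(y_{j},F(p(t)))\rightarrow0$, so a
further subsequence converges to a point of the compact set $F(p(t))$.
Compute chain distances within $Y$, where they may be infinite, and put
\begin{equation*}
u_{n}(t):=\min\big\{L,\ d_{n}\big(y,F(p(t))\big)\big\}.
\end{equation*}
Then $u_{n}(0)=0$. As in (\ref{slope}), inequality (\ref{step}) gives
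$|u_{n}(s)-u_{n}(t)|\leq\beta|s-t|$ for $s$ close to $t$. By Lemma 6(a),
$\gamma t-u_{n}(t)$ is strictly increasing, so $u_{n}(L)<\gamma L<L$. Thus,
$d_{n}(y,F(y))<\gamma L$ for every $n$. Lemma 5, applied in $Y$ with
$G=\{y\}\times F(y)$, proves the claim.

Iterating the claim yields points $x_{k+1}\in F(x_{k})$ with
$d(x_{k},x_{k+1})\leq\gamma^{k}L_{0}$. They form a Cauchy sequence, and its
limit is a fixed point because the graph of $F$ is closed.
\end{proof}

\section{An Application: Pure-Strategy Nash Equilibria}

Consider a game with players $i=1,\ldots,N$, metric spaces of strategies
$X_{i}$, and payoffs $\pi_{i}:X\rightarrow\mathbb{R}$, where
$X=X_{1}\times\cdots\times X_{N}$ carries a product metric. Write
$\mathbf{x}_{-i}$ for the strategies of the opponents of player $i$ in the
profile $\mathbf{x}$. The \textbf{best response} map is
\begin{equation*}
BR(\mathbf{x}):=\prod_{i=1}^{N}\ \operatorname*{arg\,max}_{z\in X_{i}}
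\pi_{i}(z,\mathbf{x}_{-i}),
\end{equation*}
and its fixed points are the \textbf{pure-strategy Nash equilibria}.
Propositions 4 and 7 give the two cases of Corollary 20 in Loch-Temzelides
(2022) that concern pointwise contractions.

\begin{corollary}
Let $X$ be rectifiably path-connected and let $BR$ have nonempty compact
values. The game has a pure-strategy Nash equilibrium if (a) $X$ is compact
and $BR$ is a pointwise contraction, or (b) $X$ is complete and $BR$ is a
uniform pointwise contraction.
\end{corollary}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Belov, S. A., and V. V. Chistyakov (2000). A selection principle for
mappings of bounded variation. \textit{J. Math. Anal. Appl.} 249, 351--366.

\item Ciesielski, K. C., and J. Jasinski (2016a). An auto-homeomorphism of a
Cantor set with derivative zero everywhere. \textit{J. Math. Anal. Appl.}
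434, 1267--1280.

\item Ciesielski, K. C., and J. Jasinski (2016b). On fixed points of locally
and pointwise contracting maps. \textit{Topology Appl.} 204, 70--78.

\item Ciesielski, K. C., and J. Jasinski (2018). Fixed point theorems for
maps with local and pointwise contraction properties. \textit{Canad. J.
Math.} 70, 538--594.

\item Edelstein, M. (1961). An extension of Banach's contraction principle.
\textit{Proc. Amer. Math. Soc.} 12, 7--10.

\item Edelstein, M. (1962). On fixed and periodic points under contractive
mappings. \textit{J. London Math. Soc.} 37, 74--79.

\item Hu, T., and W. A. Kirk (1978). Local contractions in metric spaces.
\textit{Proc. Amer. Math. Soc.} 68, 121--124.

\item Jungck, G. (1982). Local radial contractions: a counter-example.
\textit{Houston J. Math.} 8, 501--506.

\item Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem.
\textit{Duke Math. J.} 8, 457--459.

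\item Loch-Temzelides, T. (2022). On fixed points of locally and pointwise
contractive set-valued maps with an application to the existence of Nash
equilibrium in games. arXiv preprint, November 2022.

\item Myers, S. B. (1945). Arcs and geodesics in metric spaces.
\textit{Trans. Amer. Math. Soc.} 57, 217--227.

\item Nadler, S. B., Jr. (1969). Multi-valued contraction mappings.
\textit{Pacific J. Math.} 30, 475--488.

\item Nash, J. F. (1950). Equilibrium points in $n$-person games.
\textit{Proc. Natl. Acad. Sci. USA} 36, 48--49.

\item Riesz, F., and B. Sz.-Nagy (1955). \textit{Functional Analysis}. Ungar,
New York.
\end{list}

\end{document}
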